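\documentclass[aps,pre,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\mc}{\mathcal}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Counting certainty levels in a metastable neural circuit with random firing thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A bump of persistent activity on a ring of neurons can hold a remembered angle in its position and the certainty of that memory in its amplitude. Staircase firing rate functions make the amplitude code discrete, provided their thresholds are suitably placed. Here we ask how many amplitudes remain when the $N$ thresholds are independent and uniformly distributed. We consider smooth even kernels tuned so that the averaged model has a nondegenerate planar attractor, and we count linearly stable even bumps near that attractor. Such tuning is possible for every smooth, locally excitatory kernel that strictly decreases with distance and has nonpositive mean. The evenly spaced thresholds $(k-\frac12)/N$ give at least $N-O(1)$ stable bumps. Random thresholds give $(c+o(1))(\log N)^{3/2}$, both on average and with high probability, with an explicit constant $c$. Retuning cannot repair the loss: with high probability, no value of the gain places such bumps on more than $O((\log N)^4)$ steps. For the cosine kernel $c=1/(2\sqrt3\,\pi)$, and both statements hold without the restriction to bumps near the attractor.
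\end{abstract}

\maketitle

\section{Introduction}

Working memory for a continuous feature, such as the angle of a cue, is associated with localized neural activity that outlasts the stimulus. Ring networks with local excitation and broader inhibition reproduce these activity bumps~\cite{amari,benyishai,compte}, and the position of a bump predicts the reported angle~\cite{wimmer}. The amplitude of the bump is available to store a second quantity, such as the certainty of the estimate. Carroll, Josi\'c, and Kilpatrick~\cite{carroll} obtained a continuum of amplitudes from a piecewise linear firing rate function. Like other line attractors~\cite{seung}, their planar attractor requires an exactly tuned gain.

Discretization is a well established remedy for fine tuning in neural integrators~\cite{koulakov,goldman}. Cihak and Kilpatrick~\cite{cihak} brought it to the ring with a staircase firing rate function, whose $N$ steps represent the recruitment of successive microclusters. They chose the thresholds one after another so that each step carries a stable bump, and found that these bumps persist under small changes to the model. They also suggested that the microclusters could arise spontaneously in development, and named many steps and irregular spacing as possible extensions.

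If the clusters form spontaneously, their thresholds need not be placed with any care. \emph{How many levels of certainty does a random staircase hold?} We study a favorable case, in which the thresholds are independent and the averaged firing rate function is exactly the tuned one. The staircase is then uniformly within order $N^{-1/2}$ of a function that supports a continuum of amplitudes.

Without space, the question is the classical one of counting crossings of an empirical distribution function with the diagonal~\cite{dwass}. A single population has a stable rate $n/N$ when exactly $n$ thresholds lie below $n/N$, so its mean number of stable rates is
\begin{align}
\sum_{n=0}^N\binom Nn\Big(\frac nN\Big)^n\Big(1-\frac nN\Big)^{N-n}\sim\sqrt{\pi N/2}. \label{clamped}
\end{align}
Work on disordered neural circuits has addressed other forms of randomness, including heterogeneity around the ring, which pins bump position~\cite{renart}, and random connectivity, which can create exponentially many equilibria~\cite{wainrib,marino}. The closest mathematical work we know is that of Bierm\'e and Desolneux~\cite{bierme}, who relate the crossings of smooth shot noise at high intensity to the Gaussian formula of Kac and Rice~\cite{kac,rice}. That formula diverges here. A threshold $\theta$ just below the peak $A$ of a bump is exceeded on an interval of length proportional to $\sqrt{A-\theta}$, and the derivative of this response narrowly fails to be square integrable. For a general kernel the thresholds also deform the bump, so their effects do not add linearly.

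We show that the ring holds far fewer levels than Eq.~(\ref{clamped}) suggests. Our results concern even bumps near a nondegenerate planar attractor (Section~\ref{sec:model}). Their existence and linear stability reduce exactly to a scalar problem, and evenly spaced thresholds can support at least $N-O(1)$ stable bumps (Section~\ref{sec:det}). For independent uniform thresholds, the mean number of stable bumps is asymptotic to $c_w(\log N)^{3/2}$ (Theorem~\ref{thm:mean}). With high probability, no gain occupies more than $O((\log N)^4)$ steps, even if it is chosen after the thresholds are drawn (Theorem~\ref{thm:gain}). Finally, a typical tuned circuit attains the mean to leading order (Theorem~\ref{thm:lln}).

\section{Model equations}\label{sec:model}

We use the neural field of Ref.~\cite{cihak} on the ring $x\in[-\pi,\pi)$, without input or dynamic noise:
\begin{align}
\partial_tu=-u+g\,w*f(u),\qquad f(u)=\frac1N\sum_{k=1}^NH(u-\theta_k). \label{model}
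\end{align}
Here $H$ is the Heaviside function, the kernel $w$ is smooth and even, and $g>0$ is the gain. The thresholds $\theta_k\in(0,1)$ are the same at every $x$. When they are independent and uniform, $\E f(u)=\min(u_+,1)$, where $u_+=\max(u,0)$.

We assume throughout that the averaged model is tuned at $g=1$, in the following sense.
\begin{itemize}
\item[(H1)] There is an even solution of $U=w*U_+$ with $U(0)=1$ and $\kappa=-U''(0)>0$. For some $a_0\in(0,\pi)$, we have $U'<0$ on $(0,a_0]$, $U(a_0)=0$, and $U<0$ on $(a_0,\pi]$.
\item[(H2)] The eigenspace of $T_0\psi=w*(\one_{[-a_0,a_0]}\psi)$ for the eigenvalue $1$ is spanned by $U$ and $U'$. All other eigenvalues are less than $1$.
\end{itemize}
The rotations of $AU$, $0\le A\le1$, form the planar attractor. The nonzero eigenvalues of $T_0$ are real and semisimple, since it is self-adjoint on $L^2(-a_0,a_0)$. Appendix~\ref{app:kernels} verifies (H1) and (H2) for a positive multiple of every kernel that strictly decreases on $[0,\pi]$ and has $w(0)>0\ge\int w$.

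By a \emph{bump} we mean an even stationary solution of Eq.~(\ref{model}) with amplitude $A=u(0)\in(0,1)$ whose firing rate profile is close to that of the attractor:
\begin{align}
\|f(u)/A-U_+\|_{L^\infty}<\rho. \label{cone}
\end{align}
The tolerance $\rho>0$ is any sufficiently small constant, and its value does not affect our asymptotic formulas. The \emph{level} of a bump is the number of thresholds below $A$. If $A$ is not a threshold, perturbations obey $\partial_t\psi=-\psi+T\psi$, where~\cite{cihak}
\begin{align}
T\psi=\frac gN\sum_{\theta_k<A}\sum_\pm\frac{w(\cdot\mp a_k)\,\psi(\pm a_k)}{|u'(a_k)|},\qquad u(\pm a_k)=\theta_k. \label{T}
\end{align}
Such a bump is \emph{stable} if the rotation eigenvalue $1$ of $T$ is algebraically simple and all other eigenvalues have real part less than $1$. We write $S$ for the number of stable bumps.

The kernel enters our results through
\begin{align}
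\Psi(s)=\frac1{\|U_+\|_2^2}\int_{U>s}U\,dx\quad(0\le s\le1),\qquad
\beta=\frac{2\sqrt{2/\kappa}}{\|U_+\|_2^2},\qquad
c_w=\frac{\beta}{6\pi\|\Psi\|_2}. \label{constants}
\end{align}
Note that $\int_0^1\Psi=1$ and $\Psi(s)\sim\beta\sqrt{1-s}$ as $s\to1$. For $w=\frac2\pi\cos x$ we have $U=\cos x$, $\Psi=\frac4\pi\sqrt{1-s^2}$, and $c_w=1/(2\sqrt3\,\pi)$. Positive constants $c,C$ may change from line to line and depend only on $w$ and $\rho$.

\section{Deterministic analysis}\label{sec:det}

We first treat the thresholds as given. For each amplitude we solve for the bump's shape and for the gain that would sustain it. The slope of this required gain then determines stability.

\subsection{Stationary solutions}

The thresholds seen by a bump of amplitude $A$ are described by the measure
\begin{align*}
\nu_A=\frac1{NA}\sum_{\theta_k<A}\delta_{\theta_k/A}.
\end{align*}
Let $\lambda$ be Lebesgue measure on $(0,1)$. For a finite measure $\nu$ on $(0,1)$, put $D=D(\nu)=\sup_{0<s<1}|\nu((0,s])-s|$. For a continuous $\phi$ of bounded variation, scalar or vector valued, integration by parts gives
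\begin{align}
\Big\|\int\phi\,d(\nu-\lambda)\Big\|\le\big(\|\phi(1)\|+{\rm TV}(\phi)\big)D(\nu). \label{parts}
\end{align}

Let $\mc X$ be the space of even $C^5$ functions, and let $\mc X_0$ consist of those vanishing at $0$. For $v\in U+\mc X_0$ near $U$ and $t\in[0,1]$, the set $\{v\ge1-t^2\}$ is an interval $[-a,a]$. Its halfwidth $a=a(v,t)$ solves
\begin{align*}
a\Big[-\int_0^1(1-\tau)\,v''(\tau a)\,d\tau\Big]^{1/2}=t.
\end{align*}
The left side is $C^3$ in $(v,a)$ and has positive $a$-derivative by (H1). Thus $a$ and $B(v,t)=w*\one_{[-a,a]}\in\mc X$ are $C^3$ with bounded derivatives, up to and including $t=0$, where $B=0$. The function $Av$ is stationary at gain $\gamma$ exactly when
\begin{align}
F(v,\gamma,\nu):=v-\gamma\int B(v,\sqrt{1-s})\,d\nu(s)=0 \label{F}
\end{align}
holds with $\nu=\nu_A$. Write $\Psi(s)=P(\sqrt{1-s})$, so that $P'(0)=\beta$.

\begin{lemma}\label{lem:reduce}
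There are $\rho_0>0$ and a neighborhood of $(U,1)$ in $(U+\mc X_0)\times\mathbb R$ in which Eq.~(\ref{F}) has a unique solution $(v_\nu,\gamma(\nu))$ whenever $D(\nu)\le\rho_0$. It satisfies $\|v_\nu-U\|+|\gamma-1|\le CD$. Along line segments of measures, and for $\nu=\sum_kc_k\delta_{s_k}$, respectively,
\begin{align}
\frac{d}{d\tau}\log\gamma(\nu+\tau\dot\nu)\Big|_{\tau=0}=-\int\Psi_\nu\,d\dot\nu,\qquad
\frac{\partial\log\gamma}{\partial s_k}=-c_k\Psi_\nu'(s_k). \label{infl}
\end{align}
Here $\Psi_\nu(s)=P_\nu(\sqrt{1-s})$, with $P_\nu(0)=0$, $\|P_\nu\|_{C^3}\le C$, and $\|P_\nu-P\|_{C^2}\le CD$.
\end{lemma}

\begin{proof}
The integral in Eq.~(\ref{F}) equals $\int_0^1B_t(v,t)\,\nu((0,1-t^2])\,dt$. Hence $F$ is $C^2$ in $v$, $\gamma$, and the distribution function of $\nu$, the last taken in the supremum norm. Since $F(v,\gamma,\lambda)=v-\gamma\,w*v_+$, its derivative in $(v,\gamma)$ at $(U,1,\lambda)$ is
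\begin{align}
\mc X_0\times\mathbb R\ni(\chi,\alpha)\mapsto(1-T_0)\chi-\alpha U\in\mc X. \label{iso}
\end{align}
By (H2) and the Fredholm alternative, $1-T_0$ maps $\mc X_0$ bijectively onto the kernel of the functional $\Lambda\psi=\langle U_+,\psi\rangle/\|U_+\|_2^2$. As $\Lambda U=1$, the map (\ref{iso}) is invertible, and the $\alpha$-component of its inverse is $-\Lambda$. The implicit function theorem gives the solution and its bound.

Let $-\Lambda_\nu$ be the corresponding component of the inverse derivative at $(v_\nu,\gamma,\nu)$, so that $\Lambda_\nu=\Lambda+O(D)$. Set $P_\nu(t)=\Lambda_\nu B(v_\nu,t)$. The identity $w*U_+=U$ gives $P_\lambda=P$, and the bounds on $P_\nu$ follow from those on $B$. Differentiating $F=0$ gives the first formula in Eq.~(\ref{infl}). For atomic measures, $F$ is also $C^3$ in the masses and positions of the atoms. The implicit function theorem in those variables, together with uniqueness, gives the second formula.
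\end{proof}

We decrease $\rho_0$ as needed below. Uniqueness implies $\gamma(\alpha\nu)=\gamma(\nu)/\alpha$ when both measures have $D\le\rho_0$. Therefore $\Psi_{\alpha\nu}=\Psi_\nu/\alpha$ and $\int\Psi_\nu\,d\nu=1$. Equations (\ref{parts}) and (\ref{infl}) also give
\begin{align}
\log\gamma(\nu)=-\int\Psi\,d(\nu-\lambda)+O(D^2). \label{linear}
\end{align}

Define the required gain $G(A)=\gamma(\nu_A)$. If $u=Av$ is a bump, then Eq.~(\ref{cone}), $v=g\,w*(f(u)/A)$, and $v(0)=1$ give $\|v-U\|+|g-1|\le C\rho$. Since $f(u(x))/A=\nu_A((0,v(x)])$ where $0<v(x)<1$, we also have $D(\nu_A)\le C\rho$. We take $\rho$ much smaller than $\rho_0$. Then every bump satisfies $G(A)=g$ and is determined by its amplitude. Conversely, every root of $G(A)=g$ with $D(\nu_A)\le c\rho$ gives a bump.

On any interval where $D(\nu_A)\le\rho_0$, the function $G$ is continuous, because new atoms enter at $s=1$, where $B=0$. Between thresholds, Eq.~(\ref{infl}) yields
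\begin{align}
\frac{d\log G}{d\log A}=\sigma(\nu_A),\qquad
\sigma(\nu):=\int(s\Psi_\nu)'\,d\nu=1+\int s\Psi_\nu'\,d\nu. \label{sigma}
\end{align}
This slope is unchanged when $\nu$ is multiplied by a constant. The function $(s\Psi_\nu)'$ has integral zero against $\lambda$. With $t=\sqrt{1-s}$, it equals $-P_\nu'(0)/(2t)$ plus a function of $t$ that is bounded in $C^1$. By Eq.~(\ref{parts}),
\begin{align}
\sigma(\nu)=\frac{\beta+O(D)}2\,Y(\nu)+O(D),\qquad
Y(\nu):=2-\int\frac{d\nu(s)}{\sqrt{1-s}}. \label{slope}
\end{align}

\subsection{Stability}

The sign of the slope determines stability to all perturbations, even and odd.

\begin{lemma}\label{lem:stab}
A bump whose amplitude is not a threshold is stable if and only if $\sigma(\nu_A)>0$.
\end{lemma}

\begin{proof}
Put $v=u/A$, $\nu=\nu_A$, and $t=\sqrt{1-s}$. Since $|v'(a)|=2t/a_t$, Eq.~(\ref{T}) becomes
\begin{align*}
T\psi=g\int\frac{a_t}{2t}\sum_\pm w(\cdot\mp a)\,\psi(\pm a)\,d\nu(s).
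\end{align*}
The same expression at $(U,1,\lambda)$ is $T_0\psi$. As an operator on $C^5$, the integrand is $t^{-1}a_t(v,0)\psi(0)w$ plus a term that is $C^1$ in $(v,t)$. Equation~(\ref{parts}) therefore gives
\begin{align*}
T\psi=T_1\psi+b\,\psi(0)w,\qquad\|T_1-T_0\|\le CD,\qquad b=-g\,a_t(v,0)Y(\nu).
\end{align*}
These operators preserve parity. On odd functions $T=T_1$. By (H2), it has one simple eigenvalue near $1$, and the others have real part less than $1$. The simple eigenvalue must be the rotation eigenvalue.

For even functions, fix a small $b_0>0$. Applying Eq.~(\ref{parts}) to $\min\{(1-s)^{-1/2},D^{-1/2}\}$ gives $Y\le3\sqrt D$, so $b\ge-b_0$ once $\rho_0$ is small.

Suppose first that $|b|\le b_0$. Then $T$ has a simple real eigenvalue $z$ near $1$, with a left eigenvector $\tilde\Lambda$ near $\Lambda$, and its other even eigenvalues have real part less than $1$. Differentiating the stationary equation along the branch $(Av_{\nu_A},G(A))$ shows that $\phi=\partial_A(Av_{\nu_A})$ satisfies $(1-T)\phi=\sigma v$. The function $\chi=\phi-U$ lies in $\mc X_0$ and solves
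\begin{align*}
(1-T_1)\chi-\sigma v=(T_1-T_0)U+bw.
\end{align*}
The left side is a small perturbation of the map (\ref{iso}), so $\|\chi\|\le C(D+b_0)$. Thus $\tilde\Lambda\phi$ and $\tilde\Lambda v$ are positive. The identity $(1-z)\tilde\Lambda\phi=\sigma\tilde\Lambda v$ proves the claim in this case.

Suppose next that $b>b_0$. Then $\sigma<0$ by Eq.~(\ref{slope}), and we must show instability. A number $z$ is an eigenvalue if $b\,r(z)=1$, where $r(z)=[(z-T_1)^{-1}w](0)$. With $T_0$ in place of $T_1$, we have $r(z)\sim\Lambda w/(z-1)$ as $z\downarrow1$, and $\Lambda w=\|U_+\|_2^{-2}>0$. Hence there is $z_0>1$ such that, for small $D$, the function $r$ is continuous on $[z_0,\infty)$ and $r(z_0)>1/b_0$. Since $r(z)\to0$ as $z\to\infty$, there is an eigenvalue larger than $z_0$.
\end{proof}

\subsection{Evenly spaced thresholds}

A regular staircase provides the benchmark for the random one.

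\begin{proposition}\label{prop:lattice}
If $\theta_k=(k-\frac12)/N$ and $g=1$, then every level $n$ with $C\le n<N$ carries a stable bump.
\end{proposition}

\begin{proof}
Write $m=NA=n+q-\frac12$ with $\frac12\le q\le1$. The distribution function of $\nu_A-\lambda$ is a sawtooth of mean zero, with period and height $1/m$. The function $\Psi-\beta\sqrt{1-s}$ vanishes at $1$ and has a derivative of bounded variation. Two integrations by parts show that it contributes $O(m^{-2})$ to Eq.~(\ref{linear}). For $p=\pm\frac12$, the Euler--Maclaurin formula gives
\begin{align*}
\sum_{j=0}^{n-1}(j+q)^p=\frac{m^{p+1}}{p+1}+\zeta(-p,q)+O(m^{p-1}),
\end{align*}
where $\zeta$ is the Hurwitz zeta function. Consequently
\begin{align*}
\log G=-\beta m^{-3/2}\zeta(-\tfrac12,q)+O(m^{-2}),\qquad
\sigma=-\tfrac\beta2m^{-1/2}\zeta(\tfrac12,q)+O(m^{-1}).
\end{align*}
Now $\zeta(\pm\frac12,1)<0$ and $\zeta(p,\frac12)=(2^p-1)\zeta(p,1)$. For large $m$, it follows that $\log G$ changes sign between $q=\frac12$ and $q=1$. Since $\zeta(\frac12,q)$ decreases in $q$ and is negative at $q=\frac12$, we have $\sigma>0$ throughout.
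\end{proof}

\section{Statistics of bump amplitudes for random thresholds}\label{sec:random}

From now on the thresholds are independent and uniform on $(0,1)$. At level $n$ the required gain fluctuates by order $n^{-1/2}$, while its change across one step is only of order $n^{-3/2}\sqrt{\log n}$. This suggests that the step carries a bump with probability of order $\sqrt{\log n}/n$. We now make this precise.

\subsection{Mean number of stable bumps}

We allow the gain to be mistuned. Its effect is to cap the useful number of steps.

\begin{theorem}\label{thm:mean}
Assume (H1) and (H2). Let $g=g_N$ be deterministic and put $N_g=\min\{N,|g-1|^{-2}\}$. If $N_g\to\infty$, then
\begin{align*}
\E S\sim c_w(\log N_g)^{3/2}.
\end{align*}
\end{theorem}

\begin{proof}
We first derive an exact formula of Kac--Rice type for the number $S_n$ of stable bumps of level $n$. For $s\in(0,1)^n$ put $\mu_s=\frac1n\sum_k\delta_{s_k}$. If the thresholds below the peak of a bump are $As_1,\dots,As_n$, then $\nu_A=\frac n{NA}\mu_s$. The equation $G(A)=g$ becomes
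\begin{align*}
A=A_*(s):=\frac{gn}{N\gamma(\mu_s)}.
\end{align*}
Let $\Omega_n$ be the set of $s$ with $D(\mu_s)<\rho_0$ for which $A_*v_{\mu_s}$ is a bump when the other thresholds exceed $A_*$. It contains every $s$ with $A_*<1$ and $D(\mu_s)+|g-1|\le c\rho$. It is empty for $n\le1$.

By Eqs.~(\ref{infl}) and (\ref{sigma}), the map $s\mapsto A_*(s)s$ has Jacobian $A_*^n(1+s\cdot\nabla\log A_*)=A_*^n\sigma(\mu_s)$. There are $\binom Nn$ choices of the thresholds below the peak, and the others exceed $A_*$ with probability $(1-A_*)^{N-n}$. The area formula and Lemma~\ref{lem:stab} give
\begin{align}
\E S_n=\int_{\Omega_n}\sigma(\mu_s)_+\,{\rm Bin}(A_*(s))\,ds,\qquad{\rm Bin}(p):=\binom Nnp^n(1-p)^{N-n}. \label{KR}
\end{align}

Regard the $s_k$ as independent uniform variables. We have $\PP(D(\mu_s)>d)\le2e^{-2nd^2}$~\cite{massart}. Split each term $(1-s_k)^{-1/2}$ of $Y(\mu_s)$ according to whether it exceeds $\sqrt n$. The upper part has $\frac32$-moment $4n^{-1/4}$. Independent centered variables satisfy $\E|\sum V_k|^{3/2}\le2\sum\E|V_k|^{3/2}$~\cite{bahr}, so the centered upper parts contribute $O(n^{-1/2})$ to $Y$ in $L^{3/2}$. The lower part is at most $\sqrt n$, has variance $\log n+O(1)$, and has bounded covariance with $\Psi(s_k)$. Lindeberg's theorem now gives
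\begin{align}
\Big(\sqrt{\tfrac n{\log n}}\,Y(\mu_s),\ \sqrt n\int\Psi\,d(\mu_s-\lambda)\Big)\Rightarrow(Z_1,\tau Z_2),\qquad\tau^2=\|\Psi\|_2^2-1, \label{clt}
\end{align}
with $Z_1,Z_2$ independent standard normal variables. By Eq.~(\ref{slope}), the same splitting gives $\|\sigma\one_{\Omega_n}\|_{3/2}\le C\sqrt{\log n/n}$.

Put $x=n/N<1$. We have ${\rm Bin}(p)={\rm Bin}(x)e^{-N{\rm KL}(x\|p)}$, where the relative entropy satisfies ${\rm KL}(x\|p)\ge(p-x)^2/(2\max\{p,x\})$. Stirling's formula therefore gives, on $\Omega_n$,
\begin{align*}
{\rm Bin}(A_*)\le\frac{Ce^{-cn(g-\gamma)^2}}{\sqrt{n(1-x)}}.
\end{align*}
Since $|g-\gamma|\ge|g-1|-CD$, H\"older's inequality and the tail bound for $D$ yield
\begin{align}
\E S_n\le\frac{C\sqrt{\log n}}{n\sqrt{1-n/N}}\,e^{-cn(g-1)^2}\quad(n<N),\qquad\E S_N\le C. \label{upper}
\end{align}

Next let $n\to\infty$ with $n/N_g\to0$. Then $\PP(\Omega_n)\to1$. By Eqs.~(\ref{linear}) and (\ref{clt}), $A_*=x(1+z/\sqrt n)$ with $z\Rightarrow\tau Z_2$. Moreover $\sqrt n\,{\rm Bin}(x(1+z/\sqrt n))\to(2\pi)^{-1/2}e^{-z^2/2}$, locally uniformly in $z$. The $L^{3/2}$ bound supplies uniform integrability in Eq.~(\ref{KR}), so
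\begin{align}
\frac{n\,\E S_n}{\sqrt{\log n}}\to\E\Big[\frac\beta2(Z_1)_+\frac{e^{-\tau^2Z_2^2/2}}{\sqrt{2\pi}}\Big]=\frac\beta{4\pi\|\Psi\|_2}=\frac32c_w. \label{local}
\end{align}
As this holds along every such sequence, the levels $n\le N_g/\log N_g$ contribute $(c_w+o(1))(\log N_g)^{3/2}$. By Eq.~(\ref{upper}), the remaining levels contribute $O(\sqrt{\log N_g}\,\log\log N_g)$.
\end{proof}

Equation~(\ref{upper}) also shows that, for fixed $\epsilon>0$, the levels above $\epsilon N$ hold only $O(\sqrt{\log N})$ stable bumps on average. Most stable bumps recruit a vanishing fraction of the clusters.

\subsection{Retuning the gain}

Homeostatic scaling of synapses can compensate for some kinds of heterogeneity~\cite{renart}. We therefore let the gain depend on the thresholds in an arbitrary way.

\begin{theorem}\label{thm:gain}
Assume (H1) and (H2). For large $N$, the following holds with probability at least $1-1/N$: for every $g>0$, at most $C(\log N)^4$ levels carry a bump, stable or not.
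\end{theorem}

It is convenient to work with a unit rate Poisson process, with points $\Gamma_1<\Gamma_2<\cdots$ and counting function $\Pi$. Taking $f=\Pi$ gives a staircase in which we allow any amplitude $y>0$. Section~\ref{sec:det} applies with $\nu_y=y^{-1}\sum_{\Gamma_k<y}\delta_{\Gamma_k/y}$ and $G(y)=\gamma(\nu_y)$. Note that $yD(\nu_y)=\sup_{x<y}|\Pi(x)-x|$. Put
\begin{align*}
X(y)=y^{3/2}\log G(y),\qquad W(y)=\sqrt y\,Y(\nu_y)=\int_0^y\frac{dx-d\Pi(x)}{\sqrt{y-x}}.
\end{align*}
Equation~(\ref{slope}) becomes
\begin{align}
y^{3/2}\frac{d\log G}{dy}=\frac{\beta+O(D)}2\,W(y)+O(\sqrt y\,D). \label{pslope}
\end{align}

The next lemma shows that thresholds at distance about $h$ below the peak spread $X$ over a range of order $h$. Its second part is needed in Section~\ref{sec:lln}.

\begin{lemma}\label{lem:anti}
Let $\frac12\le h\le y/2$ and $V=(y-h,y-h/2)$. Let $\PP_V$ denote probability given the points outside $V$. Let $J$ be an interval of length $2\ell\ge2$, and let $I$ be the event that $D(\nu_y)\le\rho_0/2$ and $X(y)\in J$.
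\begin{itemize}
\item[(i)] $\PP_V(I)\le C\ell/h$.
\item[(ii)] Let $\mc E\subset I$ be an event and $M\ge1$. Suppose the event $\mc E^+$ contains every configuration that can be brought into $\mc E$ by adding and deleting at most $5M\sqrt h$ points of $V$. Then $\PP_V(\mc E)\le C(\ell/h)\,[\PP_V(\mc E^+)+e^{-cM}]$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $P'(t)=2(1-t^2)a_t(U,t)/\|U_+\|_2^2$, we may assume $c\le P_\nu'\le C$ on $[0,2^{-1/2}]$ whenever $D(\nu)\le\rho_0$. These measures form a convex set. Consider two configurations with $D(\nu_y)\le\rho_0$ that agree outside $V$ and have points $\xi_i$ and $\tilde\xi_i$ in $V$. Integrating Eq.~(\ref{infl}) along the segment between their measures gives
\begin{align}
X(y)-\tilde X(y)=\sum_i\phi(\tilde\xi_i)-\sum_i\phi(\xi_i),\qquad c\sqrt h\le\phi\le C\sqrt h,\qquad-\phi'\ge c/\sqrt h, \label{swap}
\end{align}
for a function $\phi$ on $V$ that depends on the pair.

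Realize the points in $V$ as $\xi_1,\dots,\xi_m$, where the $\xi_i$ are independent and uniform and $m$ is an independent Poisson variable of mean $h/2$. Condition also on $\xi_2,\xi_3,\dots$, so that only $(m,\xi_1)$ is random. By Eq.~(\ref{swap}), at most $C(1+\ell/\sqrt h)$ values $m\ge1$ are compatible with $I$. For each of them, $\xi_1$ is confined to a set of diameter $C\ell\sqrt h$, which has probability at most $\min\{1,C\ell/\sqrt h\}$. Also
\begin{align*}
\PP(m=j)\le Ch^{-1/2}e^{-c|j-h/2|/\sqrt h},\qquad\PP(m=0)=e^{-h/2}.
\end{align*}
Multiplying these bounds proves (i) under the finer conditioning. It also bounds the probability of $I\cap\{|m-h/2|\ge M\sqrt h\}$ by $Ce^{-cM}\ell/h$.

If no pair $(m,\xi_1)$ with $|m-h/2|<M\sqrt h$ realizes $\mc E$, the last bound gives (ii). Otherwise every such pair realizes $\mc E^+$. Its conditional probability is then at least $1-Ce^{-cM}$, and (ii) follows from (i). Finally, average over $\xi_2,\xi_3,\dots$.
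\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gain}]
Put $L=\log N$ and represent the ordered thresholds as $\Gamma_k/\Gamma_{N+1}$. With probability $1-O(N^{-2})$, the following all hold:
\begin{itemize}
\item[(a)] $\Gamma_{N+1}\le2N$, and each unit interval in $[0,2N+1]$ contains at most $CL$ points;
\item[(b)] $D(\nu_y)\le C\sqrt{L/y}$ for $L^2\le y\le2N+1$;
\item[(c)] $\int_j^{j+1}|W|\le CL$ for all integers $1\le j\le2N$.
\end{itemize}
Properties (a) and (b) follow from Bernstein's maximal inequality and a union bound. For (c), the part of $W(y)$ from $x>y-1$ contributes at most $2+2[\Pi(j+1)-\Pi(j-1)]$. The rest, $W_1(y)$, has an integrand bounded by $1$ whose square integrates to $\log y$. The exponential formula for Poisson integrals gives $\E e^{|W_1(y)|}\le2y$. By Jensen's inequality $\E\exp\int_j^{j+1}|W_1|\le2(j+1)$, and Markov's inequality gives (c).

On this event, Eq.~(\ref{pslope}) implies
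\begin{align}
|\log G(y)-\log G(j)|\le C_1Lj^{-3/2}\qquad(L^2\le j\le2N,\ j\le y\le j+1) \label{modulus}
\end{align}
for some $C_1\ge1$. For fixed $r$, let $I_j$ be the event that $D(\nu_j)\le\rho_0/2$ and $|X(j)-j^{3/2}r|\le2C_1L$. Let $Z(r)$ count the integers $j\in[L^2,2N]$ for which it occurs. For $0\le i<j$, Lemma~\ref{lem:anti}(i) with $h=(j-i)/2$ bounds the probability of $I_j$, given the points below $i$, by $CL/(j-i)$.

Successive conditioning, as in Khas'minskii's lemma~\cite{khas}, gives $\E\binom{Z(r)}k\le(CL^2)^k$. Take $k=\lceil5L\rceil$ and use $\binom Zk\ge(Z/k)^k$ for $Z\ge k$. We obtain $\PP(Z(r)>CL^3)\le N^{-5}$. With probability $1-O(N^{-3})$, then, $Z(r)\le CL^3$ for all $r\in N^{-2}\mathbb Z\cap[-1,1]$. By Eq.~(\ref{modulus}), every level set of $G$ in $[L^2,2N]$ is covered by $CL^3$ unit intervals.

A bump of the original network with amplitude $A$ corresponds to $y=A\Gamma_{N+1}$. If $y\ge L^2$, homogeneity of $\gamma$ gives $G(y)=g\Gamma_{N+1}/N$. For any one gain, these bumps therefore lie in a single level set. Adding the unit intervals below $L^2$ and using (a), we find at most $CL^4$ occupied levels.
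\end{proof}

\subsection{Number of stable bumps in a typical circuit}\label{sec:lln}

A mean count can be dominated by rare realizations. That does not happen here.

\begin{theorem}\label{thm:lln}
Assume (H1) and (H2), and let $g=1$. As $N\to\infty$,
\begin{align*}
\frac S{(\log N)^{3/2}}\to c_w\qquad\text{in $L^1$, and hence in probability.}
\end{align*}
\end{theorem}

We continue with the Poisson staircase at gain $1$, and divide its amplitudes into windows $(e^k,e^{k+1}]$. Fix a small $\eta>0$. Call a bump of amplitude $y$ \emph{regular} if $[y-\eta,y]$ contains no threshold and
\begin{align*}
0<\sigma(\nu_z)\le\eta^{-1}\sqrt{\log z/z}\qquad(y-\eta\le z\le y).
\end{align*}
Regular bumps are stable. Let $R_k$ count those in the $k$th window. We bound the second moment of $R_k$, and then bound its mean from below given the much lower thresholds.

\begin{lemma}\label{lem:second}
For large $k$, $\E R_k^2\le C\eta^{-2}k^{7/4}$.
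\end{lemma}

\begin{proof}
Put $\ell=\sqrt{k+1}$ and $I_y=\{D(\nu_y)\le\rho_0/2,\ |X(y)|\le\ell\}$. For a regular bump at $y$, the function $G$ increases strictly to $1$ on $[y-\eta,y]$, and $I_z$ holds throughout that interval. Different regular bumps give disjoint intervals. Hence
\begin{align}
R_k\le\eta^{-1}\int_{e^k-1}^{e^{k+1}}\one_{I_y}\,dy. \label{occupation}
\end{align}
Two uses of Lemma~\ref{lem:anti}(i) give $\PP(I_y\cap I_{y+h})\le C(\ell/y)\min\{1,\ell/h\}$. Thus separations $h\le k$ and $h\ge y/2$ contribute $O(k\log k)$ to the second moment of the integral.

For $k<h<y/2$, set $M=k^{1/4}$ and $y'=y+h$. Apply Lemma~\ref{lem:anti}(ii) to $I_{y'}$ with $V=(y,y+h/2)$. Changing $5M\sqrt h$ points there leaves $I_y$ unaffected, changes $D(\nu_{y'})$ by $o(1)$, and changes $X(y')$ by $O(Mh)$, by Eq.~(\ref{swap}). So
\begin{align*}
\PP(I_y\cap I_{y'})\le\frac{C\ell}h\big[\PP(\mc E)+e^{-cM}\PP(I_y)\big],\qquad
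\mc E=I_y\cap\{D(\nu_{y'})\le\rho_0,\ |X(y')|\le CMh\}.
\end{align*}
Apply the lemma again to $\mc E\subset I_y$, now with $V=(y/2,3y/4)$. This gives
\begin{align}
\PP(I_y\cap I_{y'})\le\frac{C\ell^2}{yh}\big[\PP(\mc E^+)+e^{-cM}\big]. \label{pair}
\end{align}

We claim that $\mc E^+$ can be taken to be the union of the three events
\begin{align*}
\sup_{x\le y'}|\Pi(x)-x|>M\sqrt y,\qquad\frac1h\int_y^{y'}|W|>k^2,\qquad|\overline W|\le CM,
\end{align*}
where $\overline W=h^{-1}\int_y^{y'}(y/z)^{3/2}W(z)\,dz$. Suppose a configuration avoids the first two events and is brought into $\mc E$ by changing at most $5M\sqrt y$ points of $(y/2,3y/4)$. On $[y,y']$, the changed configuration has $D\le CM/\sqrt y$, and its $W$ differs from the original by $O(M)$. It also satisfies $|\log G(y')-\log G(y)|\le CMhy^{-3/2}$. Integrating Eq.~(\ref{pslope}) shows that the original configuration has $|\overline W|\le CM$, as claimed.

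The first event has probability at most $2/M^2$, by Kolmogorov's inequality. The second has probability $O(k^{-3/2})$, since $\E|W(z)|\le4+\sqrt{\log z}$. For the third, write $\overline W=\int\phi(x)(dx-d\Pi(x))$. Here $0\le\phi\le2$, and $\phi(x)\ge c(y'-x)^{-1/2}$ for $x<y$, so $\int\phi^2\ge c\log(y/h)$. By the Berry--Esseen inequality for Poisson sums~\cite{korolev}, the distribution function of $\overline W$ is uniformly within $C\int\phi^3/(\int\phi^2)^{3/2}$ of the centered normal one with variance $\int\phi^2$. Altogether $\PP(\mc E^+)\le CM/\sqrt{\log(y/h)}$.

Equation~(\ref{pair}) is therefore at most $Ck^{5/4}/(yh\sqrt{\log(y/h)})$. Its integral over $h$ and $y$ is $O(k^{7/4})$, and Eq.~(\ref{occupation}) completes the proof.
\end{proof}

\begin{lemma}\label{lem:cond}
Let $k\to\infty$, and condition on the points in $(0,y_0]$, where $y_0=o(e^k)$ and $\sup_{x\le y_0}|\Pi(x)-x|=o(e^{k/2})$. Along any such sequence of conditions, the conditional mean of $R_k$ is at least
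\begin{align*}
\big(\tfrac32c_w-\epsilon(\eta)-o(1)\big)\sqrt k,
\end{align*}
where $\epsilon(\eta)$ does not depend on the sequence and tends to $0$ as $\eta\to0$.
\end{lemma}

\begin{proof}
We count bumps with exactly $n$ thresholds in $(y_0,y)$, where $(1+\eta)e^k\le n\le(1-\eta)e^{k+1}$. Write these thresholds as $y_0+(y-y_0)s_i$ with $s\in(0,1)^n$. Let $\nu$ be the resulting measure $\nu_y$, and put $\Phi(y,s)=\log\gamma(\nu)$. Set $y=y_0+n+z\sqrt n$ and $\delta=y_0/y$.

On $(0,\delta]$ the distribution function of $\nu-\lambda$ is $o(n^{-1/2})$. On $(\delta,1)$, this signed measure is the image of $(n/y)(\mu_s-\lambda)-(z\sqrt n/y)\lambda$ under the affine map that multiplies $1-s$ by $1-\delta$. Restrict to $\sqrt n\,D(\mu_s)<1/\eta$ and bounded $z$. Equations (\ref{parts}) and (\ref{linear}) give, uniformly and with constants depending on $\eta$,
\begin{gather*}
D(\nu)=O(n^{-1/2}),\qquad Y(\nu)=(1+o(1))Y(\mu_s)+O(n^{-1/2}),\\
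\sqrt n\,\Phi=z-\sqrt n\int\Psi\,d(\mu_s-\lambda)+o(1).
\end{gather*}

Moreover $y\,\partial_y\Phi=1+O(\delta)$. Indeed, the changing masses contribute $\int\Psi_\nu\,d\nu=1$ in Eq.~(\ref{infl}). An atom at $s'$ moves at rate $O(\delta(1-s'))$ per unit of $\log y$, while $|\Psi_\nu'(s')|\le C(1-s')^{-1/2}$. Thus $\Phi=0$ has a continuously differentiable root $y_*(s)$ with $z=\sqrt n\int\Psi\,d(\mu_s-\lambda)+o(1)$. This root is a bump in the $k$th window.

At fixed thresholds, $d\log G/dy=\partial_y\Phi-s\cdot\nabla_s\Phi/(y-y_0)$. The map $s\mapsto(y_0+(y_*-y_0)s_i)_i$ therefore has Jacobian
\begin{align*}
(y_*-y_0)^n\Big(1+\frac{s\cdot\nabla y_*}{y_*-y_0}\Big)=(y_*-y_0)^n\frac{\sigma(\nu)}{y_*\partial_y\Phi}.
\end{align*}
By the area formula, the conditional mean number of regular bumps of this kind is at least
\begin{align*}
(1-o(1))\int_{\sqrt nD(\mu_s)<1/\eta}\one_{\rm regular}\;\sigma(\nu)_+\,e^{-(y_*-y_0)}\frac{(y_*-y_0)^n}{n!}\,ds.
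\end{align*}
Apart from the two restrictions, $n/\sqrt{\log n}$ times the integrand has the limiting law of the variable averaged in Eq.~(\ref{local}). This follows from Eqs.~(\ref{slope}) and (\ref{clt}) and Stirling's formula.

It remains to check that the restrictions cost little. For uniform $s$, the first fails with probability at most $2e^{-2/\eta^2}$. A threshold lies in $[y_*-2\eta,y_*]$ with probability at most $2\eta+o(1)$. If none does, $W$ varies on $[y_*-\eta,y_*]$ by at most $C+C\sum_{\Gamma_i<y_*}(y_*-\Gamma_i)^{-3/2}$, which is bounded in probability. On that interval, $\sqrt{n/\log n}\,\sigma$ therefore differs from its value at $y_*$ by a quantity tending uniformly to zero in probability. In the limit, regularity then holds whenever $0<\beta Z_1/2<1/\eta$.

The part of $\{\sigma>0\}$ that we discard thus has limiting probability tending to zero with $\eta$. Truncating the normalized integrand at a large constant shows that the integral is at least $(\frac32c_w-\epsilon(\eta)-o(1))\sqrt{\log n}/n$. This holds along every sequence of the allowed $n$, and hence uniformly. Summing over $n$ and enlarging $\epsilon(\eta)$ proves the lemma.
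\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lln}]
The total variation distance between the binomial law with parameters $(N,p)$ and the Poisson law with mean $Np$ is at most $p$~\cite{barbour}. We can therefore couple the points $N\theta_i$ to $\Pi$ so that they agree on $(0,N/\log N]$ with probability tending to one. Existence and stability of a bump depend only on the thresholds up to its peak. With $K=\lfloor\log(N/\log N)\rfloor$, it follows that $S\ge\sum_{\eta K\le k<K}R_k$ on this event.

Let $r=\lceil K^{1/8}\rceil$, and let $\hat R_k$ be the mean of $R_k$ given the points up to $e^{k-r}$. By Kolmogorov's inequality, $\sup_{x\le e^{k-r}}|\Pi(x)-x|\le e^{k/2-r/4}$ for all these $k$, except with probability $Ke^{-r/2}$. Lemma~\ref{lem:cond} then gives
\begin{align*}
\sum_k\hat R_k\ge\big(c_w-\tfrac23\epsilon(\eta)-o(1)\big)(1-\eta^{3/2})K^{3/2}.
\end{align*}
The differences $R_k-\hat R_k$ are orthogonal when their indices differ by more than $r$. By Lemma~\ref{lem:second},
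\begin{align*}
\E\Big[\sum_k(R_k-\hat R_k)\Big]^2\le C\eta^{-2}\,rK\cdot K^{7/4}=o(K^3).
\end{align*}
Since $\eta$ is arbitrary and $K\sim\log N$, the variable $\bar S=S/(\log N)^{3/2}$ satisfies $(c_w-\bar S)_+\to0$ in probability. This quantity is bounded, so its mean also tends to zero. Theorem~\ref{thm:mean} now gives
\begin{align*}
\E|\bar S-c_w|=\E(\bar S-c_w)+2\,\E(c_w-\bar S)_+\to0.
\end{align*}
\end{proof}

\section{Discussion}

A staircase removes the need for an exactly tuned gain~\cite{cihak}, but the number of certainty levels it provides depends strongly on the arrangement of its thresholds. Two staircases that converge to the same tuned firing rate function can hold at least $N-O(1)$ and only about $c_w(\log N)^{3/2}$ stable bumps near the planar attractor. Spatial structure is essential to the size of this gap, since a single population with the same random thresholds retains order $\sqrt N$ stable rates on average.

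The exponent $3/2$ has two sources. One factor of $\log N$ counts the scales of amplitude between $1/N$ and $1$. The remaining $\sqrt{\log N}$ comes from the parabolic peak of the bump, which makes the variance of the slope in Eq.~(\ref{slope}) diverge logarithmically. Neither depends on the details of the kernel. For the cosine kernel, the leading term is about $4.7$ when $N=10^6$. We have not estimated the lower order terms, which may matter at such sizes.

Our results are asymptotic, and do not conflict with the robustness of the designed five-step staircase in Ref.~\cite{cihak}. The kernel used there is not monotone, and we have not verified (H1) and (H2) for it. Except for the cosine kernel (Appendix~\ref{app:cos}), we count only bumps near the planar attractor. Stability is linear stability throughout, and we do not claim that the exponent $4$ in Theorem~\ref{thm:gain} is sharp.

Within this setting, synaptic scaling alone cannot turn independent thresholds into a finely graded amplitude code. It would be useful to know how much correlation between thresholds restores a number of levels proportional to $N$, and whether a local plasticity rule can produce it. Another extension is to add dynamic noise and ask how many of the stable amplitudes survive a given delay.

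\appendix

\section{Kernels with a nondegenerate planar attractor}\label{app:kernels}

\begin{proposition}
Let $w$ be smooth, even, and strictly decreasing on $[0,\pi]$, with $w(0)>0\ge\int w$. Then a positive multiple of $w$ satisfies (H1) and (H2).
\end{proposition}

\begin{proof}
For $0<a\le\pi$ put $\mc K_ap(x)=\int_0^a[w(x-y)-w(x+y)]p(y)\,dy$. The kernel is symmetric and positive on $(0,\pi)^2$. By the Perron--Frobenius theorem for positive kernels, the spectral radius $z_a$ on $L^2(0,a)$ is a simple eigenvalue with a positive eigenfunction $p_a$. Normalize $\int_0^ap_a=1$. Simplicity makes $z_a$ and $p_a$ continuous in $a$, after rescaling the interval.

Let $r_a(x)=\int_{|x|}^ap_a$ on $[-a,a]$, and let $r_a=0$ elsewhere. Then $(w*r_a)'=-\mc K_ap_a$, so $w*r_a=z_ar_a+d_a$ on $[-a,a]$, where $d_a=(w*r_a)(a)$. For small $a$ we have $d_a>0$, because $w(0)>0$. Integrating over the ring gives $d_\pi<0$. Hence $d_{a_0}=0$ for some $a_0\in(0,\pi)$.

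Divide $w$ by $z_{a_0}$, drop the subscripts, and set $U=w*r$. Then $U'=-\mc Kp<0$ on $(0,\pi)$, $U_+=r$, $U(0)=1$, and $U''(0)=2\int_0^{a_0}w'p<0$. This proves (H1). On odd functions $T_0$ acts as $\mc K$, which gives the odd part of (H2).

Let $T_0\phi=z\phi$ with $z\ge1$, where $\phi$ is even and orthogonal to $U_+$. We must show $\phi=0$. We may assume $\phi(a_0)\ge0$. Differentiation gives
\begin{align*}
(z-\mc K)(-\phi')=\phi(a_0)\,[w(x-a_0)-w(x+a_0)]\ge0\qquad\text{on }(0,a_0).
\end{align*}
If $z>1$, the Neumann series gives $\phi'\le0$, so $\phi\ge0$ on $[-a_0,a_0]$. If $z=1$, pairing with $p$ gives $\phi(a_0)=0$, so $\phi'$ is a multiple of $p$ and $\phi$ is a multiple of $U$ on that interval. In both cases orthogonality forces $\phi=0$ on $[-a_0,a_0]$, and hence everywhere.
\end{proof}

\section{The cosine kernel}\label{app:cos}

For $w=\frac2\pi\cos x$, every nonzero stationary state is a rotation of $A\cos x$, where
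\begin{align*}
A^2=\frac{4g}{\pi N}\sum_{\theta_k<A}\sqrt{A^2-\theta_k^2}.
\end{align*}
On each positive level the right side is strictly concave in $A^2$, so that level carries at most two solutions.

Let $g=1$ and $n<N$, and write $\theta_{(k)}$ for the ordered thresholds. Bernstein's inequality shows that $|N\theta_{(k)}-k|\le\rho n/8$ for all $k\le n+1$, except with probability $O(ne^{-cn})$. On this event, for large $n$, every solution of level $n$ has $D(\nu_A)<\rho$ and satisfies Eq.~(\ref{cone}). The mean number of stationary states omitted by our definition is therefore $O(1)$. By Theorem~\ref{thm:lln}, the number of \emph{all} linearly stable states, up to rotation, is asymptotic to $(\log N)^{3/2}/(2\sqrt3\,\pi)$ in mean and in probability.

Finally, $v_\nu=\cos x$ and $\gamma(\nu)=1/\int\Psi\,d\nu$ for this kernel. The identity $G(y)=g\Gamma_{N+1}/N$ in the proof of Theorem~\ref{thm:gain} then holds without Eq.~(\ref{cone}). For large $N$, with probability at least $1-1/N$, the network has at most $C(\log N)^4$ stationary states up to rotation, simultaneously for all $g>0$.

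\begin{thebibliography}{99}
\bibitem{amari} S. Amari, Biol. Cybern. \textbf{27}, 77 (1977).
\bibitem{benyishai} R. Ben-Yishai, R. Lev Bar-Or, and H. Sompolinsky, Proc. Natl. Acad. Sci. USA \textbf{92}, 3844 (1995).
\bibitem{compte} A. Compte, N. Brunel, P. S. Goldman-Rakic, and X.-J. Wang, Cereb. Cortex \textbf{10}, 910 (2000).
\bibitem{wimmer} K. Wimmer, D. Q. Nykamp, C. Constantinidis, and A. Compte, Nat. Neurosci. \textbf{17}, 431 (2014).
\bibitem{carroll} S. Carroll, K. Josi\'c, and Z. P. Kilpatrick, Encoding certainty in bump attractors, J. Comput. Neurosci. \textbf{37}, 29 (2014), arXiv:1308.5050.
\bibitem{seung} H. S. Seung, Proc. Natl. Acad. Sci. USA \textbf{93}, 13339 (1996).
\bibitem{koulakov} A. A. Koulakov, S. Raghavachari, A. Kepecs, and J. E. Lisman, Nat. Neurosci. \textbf{5}, 775 (2002).
\bibitem{goldman} M. S. Goldman, J. H. Levine, G. Major, D. W. Tank, and H. S. Seung, Cereb. Cortex \textbf{13}, 1185 (2003).
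\bibitem{cihak} H. L. Cihak and Z. P. Kilpatrick, Robustly encoding certainty in a metastable neural circuit model, arXiv:2405.13182 (2024).
\bibitem{dwass} M. Dwass, Random crossings of cumulative distribution functions, Pacific J. Math. \textbf{11}, 127 (1961).
\bibitem{renart} A. Renart, P. Song, and X.-J. Wang, Neuron \textbf{38}, 473 (2003).
\bibitem{wainrib} G. Wainrib and J. Touboul, Phys. Rev. Lett. \textbf{110}, 118101 (2013).
\bibitem{marino} R. Marino, R. Livi, and A. Politi, Multiplicity of stable attractors in disordered neural models, arXiv:2607.22047 (2026).
\bibitem{bierme} H. Bierm\'e and A. Desolneux, Crossings of smooth shot noise processes, Ann. Appl. Probab. \textbf{22}, 2240 (2012), arXiv:1211.5896.
\bibitem{kac} M. Kac, Bull. Amer. Math. Soc. \textbf{49}, 314 (1943).
\bibitem{rice} S. O. Rice, Bell Syst. Tech. J. \textbf{23}, 282 (1944); \textbf{24}, 46 (1945).
\bibitem{massart} P. Massart, Ann. Probab. \textbf{18}, 1269 (1990).
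\bibitem{bahr} B. von Bahr and C.-G. Esseen, Ann. Math. Statist. \textbf{36}, 299 (1965).
\bibitem{khas} R. Z. Khas'minskii, Theory Probab. Appl. \textbf{4}, 309 (1959).
\bibitem{korolev} V. Korolev and I. Shevtsova, Scand. Actuar. J. \textbf{2012}, 81 (2012).
\bibitem{barbour} A. D. Barbour and P. Hall, Math. Proc. Cambridge Philos. Soc. \textbf{95}, 473 (1984).
\end{thebibliography}

\end{document}
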